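# Sharp Bounds on Cholesky Factors in Interior Point Methods for Second-Order and Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods solve their normal equations by an $LDL^T$ factorization, and the stability analysis of its product-form variants requires $L$ to stay bounded as the duality measure $\mu$ tends to zero. Goldfarb and Scheinberg proved boundedness for the primal scaling in strictly complementary second-order cone programming (SOCP), for iterates within $O(\mu)$ of a solution. We show that in SOCP, $L$ is bounded for every constraint matrix if and only if the normalized scaling points approach the boundary of each cone nontangentially, at finitely many points. We then treat all symmetric cones, assuming strict feasibility and strict complementarity. For feasible iterates $(x,z)$ in the wide neighborhood of the central path we prove that $L=O(\|x\circ z\|^2/\mu^2)$ for the primal, dual, Nesterov-Todd (NT) and HKM scalings. For the NT scaling a suitable matrix attains this order. Finally, feasible NT and HKM methods that stay in a narrow neighborhood have bounded factors whenever their centering parameters are at least $1/3$. For the NT method the constant $1/3$ cannot be lowered.

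**Key words.** Cholesky factorization, product form, second-order cone programming, symmetric cones, interior point methods

## 1. Introduction

Symmetric cone programming includes linear programming (LP), SOCP and semidefinite programming (SDP). Each iteration of an interior point method for these problems factors a matrix $AFA^T=LDL^T$, where $A$ is fixed and the scaling matrix $F$ usually becomes very ill-conditioned. In this paper we ask when the ill-conditioning stays confined to $D$.

For LP it always does [4]. This is related to the boundedness of weighted projections with diagonal weights [12], [14], which Forsgren and Sporre [3] extended to nonnegative combinations of fixed positive semidefinite matrices. The closest result to ours is Theorem 1 of Goldfarb and Scheinberg [5]. It states that in SOCP with the primal scaling, $L$ is bounded along central trajectories $x(\mu)=x^*+O(\mu)$ that converge to a strictly complementary solution. That paper does not cover SDP, and it gives a trajectory along which $L$ is unbounded. Sturm [13] observed similar growth in SDP.

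The $O(\mu)$ hypothesis is delicate. It holds on the central path [9], but weighted paths can converge at either of the rates $\mu$ and $\sqrt\mu$ [7], [8]. Chua [1] characterized the sequences in SDP that converge at the faster rate. Local convergence analyses often enforce extra centrality, by repeating corrector steps or shrinking the neighborhood [6], [9]. Off-central HKM paths are studied in [11], and a parameter threshold for tangential convergence of LP trajectories appears in [15]. To our knowledge, the hypothesis of [5] has not been verified for an unmodified NT or HKM method.

We improve the theorem of [5] in three ways. First, for SOCP we replace its hypotheses by a necessary and sufficient condition that involves no feasibility, centrality or complementarity (Theorem 1). Second, for strictly feasible and strictly complementary problems over any symmetric cone, we find the worst-case growth of $L$ in the wide neighborhood (Theorem 2). It is governed by the computable number $\kappa=\|x\circ z\|/\mu$. Third, for the same problems we show that feasible path following in a narrow neighborhood keeps $\kappa$ bounded if the centering parameters are at least $1/3$ (Theorem 4). This fails for every smaller constant (Theorem 5). All results concern exact arithmetic, and the constants depend on the data.

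Section 2 introduces the problems and their scaling matrices, and Section 3 recalls the product-form factorization. The bounds are proved in Section 4. Section 5 gives examples of unbounded growth.

## 2. Symmetric cone programming

Let $K$ be the cone of squares of a Euclidean Jordan algebra of rank $r$, with product $\circ$, identity $e$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. We identify the algebra with $\mathbf R^n$ through an orthonormal basis and consider

$$(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad \max\{b^Ty: A^Ty+z=c,\ z\in K\}.$$

Put $\operatorname{Arr}(a)h=a\circ h$ and

$$Q_{a,b}=\operatorname{Arr}(a)\operatorname{Arr}(b)+\operatorname{Arr}(b)\operatorname{Arr}(a)-\operatorname{Arr}(a\circ b),\qquad Q_a=Q_{a,a}.$$

We use the following standard facts [2], [10].

**(J1)** $Q_aK\subseteq K$, $Q_ae=a^2$, $Q_{a,e}=\operatorname{Arr}(a)$, $\|\operatorname{Arr}(a)\|\le\|a\|$ and $\|Q_a\|\le\|a\|^2$. For $a\in\operatorname{int}K$, the eigenvalues of $\operatorname{Arr}(a)$ lie in $[\lambda_{\min}(a),\lambda_{\max}(a)]$ and those of $Q_a$ lie in $[\lambda_{\min}(a)^2,\lambda_{\max}(a)^2]$.

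**(J2)** If $g=Q_s$ with $s\in\operatorname{int}K$, then $gK=K$, $Q_{ga,gb}=gQ_{a,b}g$ and $(ga)^{-1}=g^{-1}a^{-1}$. The eigenvalues of $Q_{x^{1/2}}z$ are unchanged by $(x,z)\mapsto(g^{-1}x,gz)$ and by exchanging $x$ and $z$.

**(J3)** Let $f$ be an idempotent and $\bar f=e-f$. The space is the orthogonal sum of the eigenspaces $B,U,N$ of $\operatorname{Arr}(f)$ for the eigenvalues $1,\frac12,0$, and we write $a=a_B+a_U+a_N$. The spaces $B$ and $N$ are subalgebras with $B\circ N=0$. Multiplication by an element of $B+N$ preserves $B$, $U$ and $N$. Multiplication by an element of $U$ maps $U$ into $B+N$ and $B+N$ into $U$. For $a,b\in\operatorname{int}K$ we have $a_B+a_N\in\operatorname{int}K$, and $\operatorname{Arr}(a_B)$ and $\operatorname{Arr}(b_N)$ commute and are positive definite on $U$. Finally, $G_t:=Q_{f+t\bar f}$ acts on $B,U,N$ as $1,t,t^2$.

In SDP, $B$ and $N$ are two diagonal blocks and $U$ is the off-diagonal block. Since $Q_af$ and $Q_a\bar f$ lie in $K$ and sum to $a^2$, we have $\|Q_af\|\le\|a\|^2$. Polarization then gives

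$$\|Q_{a,b}\|\le\|a\|\|b\|,\qquad \|Q_{a,b}f\|\le\|a\|\|b\|.\tag{1}$$

For a strictly feasible pair $(x,z)$ define

$$\mu=\langle x,z\rangle/r,\qquad \delta=\|Q_{x^{1/2}}z/\mu-e\|,\qquad \kappa=\|x\circ z\|/\mu .$$

Always $\kappa\ge\sqrt r$, with equality on the central path. For $\gamma\in(0,1)$, the wide neighborhood $\mathcal N(\gamma)$ consists of the strictly feasible pairs with $\mu\le1$ and $\lambda_{\min}(Q_{x^{1/2}}z)\ge\gamma\mu$.

### 2.1. The Scaling Matrix $F$

Let $w=Q_{x^{1/2}}(Q_{x^{1/2}}z)^{-1/2}$, the unique interior point with $Q_wz=x$. Up to a scalar factor, which does not affect $L$, the primal, dual, NT and HKM scaling matrices are

$$Q_x,\qquad Q_{z^{-1}},\qquad Q_w,\qquad Q_{x,z^{-1}}.$$

They are positive definite, because $Q_{a,b}=g\operatorname{Arr}(g^{-1}a)g$ for $g=Q_{b^{1/2}}$. With $F$ the NT or HKM matrix, a path-following step with centering parameter $\sigma\in(0,1]$ and length $\alpha\in(0,1]$ is $(x,z)+\alpha(\Delta x,\Delta z)$, where

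$$\Delta x+F\Delta z=\sigma\mu z^{-1}-x,\qquad A\Delta x=0,\qquad \Delta z\in\operatorname{range}A^T.\tag{2}$$

Since $Fz=x$, the step multiplies $\mu$ by $\rho=1-\alpha(1-\sigma)$.

## 3. Product-form factorizations

Suppose that the $i$-th factor of $K$ is a second-order cone $\{(u^0;\bar u):u^0\ge|\bar u|\}$ of dimension at least two, where $|\cdot|$ is the ordinary Euclidean length. In these coordinates $\det u=(u^0)^2-|\bar u|^2$, and the corresponding block of $Q_u$ is

$$F_i=\det(u_i)I+2u_iu_i^T-2\det(u_i)e_ie_i^T ,$$

where $e_i$ is the identity of this factor. The coordinates differ from orthonormal ones by a constant that can be absorbed into $A$.

The product-form method of [5] replaces $F_i$ by $\bar F_i=\det(u_i)I$ for the large cones and factors the resulting sparse normal matrix. It then restores the rank-one terms, singly or in groups, with each positive term entering no later than the corresponding negative one. The result is $L=\tilde L_0\tilde L_1\cdots\tilde L_k$ with unit lower triangular factors.

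We call $\mathcal F$ a *partial scaling matrix of $u$* if it is obtained from $Q_u$ by replacing some second-order blocks (possibly none) by $\bar F_i$ or by $\hat F_i=\bar F_i+2u_iu_i^T$. Every intermediate matrix of the method has the form $A\mathcal FA^T$. As in [5], the column of $L$ belonging to a zero pivot is a unit vector.

## 4. Analysis

Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the fixed data and on $\gamma$, but not on the iterate. A family of symmetric matrices is *well conditioned* if all its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

### 4.1. Graded Structure of $F$

The case $T=G$ of our first lemma is a bound of the kind found in [3], [4]. The second matrix $T$ is what makes the bound quantitative.

**Lemma 1.** *Let $G=\operatorname{diag}(g_j)$ and $T=\operatorname{diag}(\tau_j)$ be positive, with $\tau_j$ and $g_j/\tau_j$ nonincreasing in $j$. Let $H$ be symmetric, with eigenvalues in $[1/\Gamma,\Gamma]$ and $|h_{ij}|\le\Gamma\tau_j/\tau_i$ for $i<j$. Then the factor $L$ of $AGHGA^T$ satisfies*

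$$|l_{ik}|\le C\,\frac{g_1/\tau_1}{g_n/\tau_n},$$

*where $C$ depends only on $A$ and $\Gamma$.*

*Proof.* Let $F=GHG$ and let $a_j^T$ be the rows of $A$. If $a_k$ depends on the earlier rows, the $k$-th pivot is zero. Otherwise, fix $y_0$ with $a_j^Ty_0=0$ for $j<k$ and $a_k^Ty_0=1$. Let $E$ be the reduced row echelon form of the first $k$ rows, with zero rows deleted, and put $\Pi=FE^T(EFE^T)^{-1}E$.

Let $h$ be $a_k$ minus its $F$-orthogonal projection onto the span of the earlier rows. Then $l_{ik}=a_i^Ty$ with $y=Fh/h^TFh$. Since $y\in\operatorname{range}FE^T$ and $Ey=Ey_0$, we have $y=\Pi y_0$. So it suffices to bound $\Pi$.

Let $G_J$ and $T_J$ be the restrictions of $G$ and $T$ to the pivot columns of $E$, and put $\hat E=G_J^{-1}EG$. This matrix contains an identity submatrix, so $M=\hat EH\hat E^T\succeq I/\Gamma$. Each row of $E$ vanishes to the left of its pivot, and both $g_j/\tau_j$ and $g_j\tau_j$ are nonincreasing. Hence the entries of $T_J\hat ET^{-1}$ and $T\hat E^TT_J^{-1}$ are no larger in magnitude than those of $E$ and $E^T$. The entries of $THT^{-1}$ are at most $\Gamma$ in magnitude.

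It follows that $T_JMT_J^{-1}$ is bounded. Its determinant equals $\det M$, which is bounded away from zero, so its inverse is bounded too. Therefore $T\hat\Pi T^{-1}$ is bounded, where $\hat\Pi=H\hat E^TM^{-1}\hat E$. The lemma follows from

$$\Pi=G\hat\Pi G^{-1}=(GT^{-1})(T\hat\Pi T^{-1})(GT^{-1})^{-1}.\qquad\square$$

**Lemma 2.** *Fix an idempotent $f$ and a compact set $\mathcal C\subset\operatorname{int}K$. For $t\in(0,1]$ and $\tilde u,\tilde u'\in\mathcal C$, let $u=G_t\tilde u$, $u'=G_t\tilde u'$ and*

$$\tau=\min\{1,\ t+\|\tilde u_U\|+\|\tilde u'_U\|\}.$$

*Let $F$ be $Q_{u,u'}$ or a partial scaling matrix of $u$. There is an orthogonal decomposition $V_0\oplus V_1\oplus V_2$, depending only on $f$ and on the replacements made, in which $F=GHG$ with $G=\operatorname{diag}(I,tI,t^2I)$. Here $H$ is well conditioned and has blocks $H_{ij}=O(\tau^{|i-j|})$. Consequently, for every fixed $A$, the factor $L$ of $AFA^T$ is $O(\tau^2/t^2)$.*

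*Proof.* For $Q_{u,u'}$ take the spaces $B,U,N$ and $H=Q_{\tilde u,\tilde u'}$, which is well conditioned by compactness. Split each argument into its parts in $B+N$ and in $U$, and apply (J3). The term with no $U$ part is block diagonal. The two terms with one $U$ part are $O(\tau)$ and have no block joining $B$ and $N$. The last term is $O(\tau^2)$.

Now consider a replaced block, and drop its index. If the component of $f$ in this cone is $e$ or $0$, the block is a well-conditioned matrix times $1$ or $t^4$. We assign the cone to $V_0$ or $V_2$, respectively.

Otherwise $B$ and $N$ are lines in this cone, and $\det u=t^2\det\tilde u$. For $\bar F$, assign the whole cone to $V_1$. For $\hat F$, assign $B$ to $V_0$ and $U+N$ to $V_1$. Then

$$H=\det(\tilde u)\operatorname{diag}(t^2,I)+2yy^T,\qquad y=\tilde u_B+\tilde u_U+t\tilde u_N .$$

Since $\tilde u_B\ne0$, this matrix is positive definite on all of $[0,1]\times\mathcal C$, and hence well conditioned. Its off-diagonal block is $O(\tau)$.

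The last assertion is Lemma 1 with $T=\operatorname{diag}(I,\tau I,\tau^2I)$. $\square$

Our lower bounds come from the matrix whose two rows are $\bar f$ and $f$, in this order, where $\bar f\neq0$. By (J3),

$$\langle e,Q_u\bar f\rangle=\langle u^2,\bar f\rangle=\|u_N\|^2+\tfrac12\|u_U\|^2,\qquad \langle\bar f,Q_u\bar f\rangle=2\|u\circ\bar f\|^2-\langle u^2,\bar f\rangle=\|u_N\|^2.$$

Hence for this matrix and $F=Q_u$,

$$l_{21}=\frac{\|u_U\|^2}{2\|u_N\|^2}.\tag{3}$$

### 4.2. The $LDL^T$ Factorization in SOCP

Let $K$ be a product of second-order cones and half-lines. For $u\in\operatorname{int}K$ and each second-order factor, the normalized point $v_i=\bar u_i/u_i^0$ lies in the open unit ball. We call a set $\mathcal U\subset\operatorname{int}K$ *nontangential* if there are a constant $C$ and finite subsets $\Sigma_i$ of the closed unit balls such that

$$\operatorname{dist}(v_i,\Sigma_i)\le C(1-|v_i|)\qquad\text{for all }u\in\mathcal U\text{ and all }i.\tag{4}$$

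**Theorem 1.** *If $\mathcal U$ is nontangential, then for every fixed $A$ the factor $L$ of $A\mathcal FA^T$ is uniformly bounded over all partial scaling matrices $\mathcal F$ of points of $\mathcal U$. If $\mathcal U$ is not nontangential, there is a matrix $A$ with two rows for which the factor of $AQ_uA^T$ is unbounded on $\mathcal U$.*

*Proof.* Consider one cone and drop its index. For a unit vector $s$, let $f=\frac12(1;s)$ and $v_\perp=v-(s^Tv)s$. Then

$$u/u^0=(1+s^Tv)f+(0;v_\perp)+(1-s^Tv)\bar f\tag{5}$$

is the decomposition (J3).

Assume (4), and fix a small $\epsilon_0>0$. If $1-|v|\ge\epsilon_0$, or if the cone is a half-line, the block of $\mathcal F$ is $(u^0)^2$ times a well-conditioned matrix. Otherwise the point $s\in\Sigma$ nearest to $v$ lies on the unit sphere, provided that $\epsilon_0$ is small enough. Put $t^2=(1-s^Tv)/(1+s^Tv)$, which is $O(\epsilon_0)$. We have

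$$|v_\perp|\le|v-s|\le C(1-|v|)\le C(1-s^Tv)=O(t^2).$$

By (5), $u$ is a positive multiple of $G_t(e+\tilde u_U)$ with $\tilde u_U=O(t)$. For small $\epsilon_0$, Lemma 2 applies to this block with $\tau=O(t)$.

Assembling the blocks gives $\mathcal F=GHG$, with $G$ diagonal, $H$ well conditioned, and $h_{jl}=O(g_l/g_j)$ whenever $g_l\le g_j$. This holds in one of finitely many orthonormal bases, and the $g_j$ have finitely many possible orderings. Lemma 1 with $T=G$ proves the first assertion.

Conversely, suppose that $L$ is bounded for every matrix with two rows. Take the rows $\bar f,f$ supported in one cone. By (3) and (5), for each unit vector $s$ there is a $C_s$ with $|v_\perp|\le C_s(1-s^Tv)$ on $\mathcal U$. In the open neighborhood of $s$ defined by $s^Tv>C_s^2(1-s^Tv)$, this gives

$$2(1-|v|)\ge1-|v|^2=(1-s^Tv)(1+s^Tv)-|v_\perp|^2\ge1-s^Tv .$$

Hence $|v-s|\le(1+C_s)(1-s^Tv)\le2(1+C_s)(1-|v|)$ there. Finitely many such neighborhoods cover the sphere, and outside their union $1-|v|$ is bounded away from zero. Their centers form a set $\Sigma$ satisfying (4). $\square$

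Theorem 1 contains Theorem 1 of [5]. Under the estimates used there (Table 2 of that paper), in each cone either $1-|v_i|$ is bounded away from zero, or $1-|v_i|=\Theta(\mu)$ and $v_i$ is within $O(\mu)$ of its limit.

### 4.3. The $LDL^T$ Factorization for Symmetric Cones

We now return to a general $K$ and make the following assumption.

**Assumption A.** $(P)$ and $(D)$ are strictly feasible and have an optimal pair with $x^*+z^*\in\operatorname{int}K$.

Let $f$ be the idempotent supporting $x^*$, so that $\bar f$ supports $z^*$. Put $t=\sqrt\mu$ and

$$\tilde x=G_t^{-1}x,\qquad \tilde z=G_tz/\mu,\qquad \tilde w=G_t^{-1}(tw),\qquad \theta=t+\|\tilde x_U\|+\|\tilde z_U\| .$$

By (J2), $Q_{\tilde w}\tilde z=\tilde x$ and $\mu z^{-1}=G_t\tilde z^{-1}$.

Let $P_t$ be the orthogonal projector onto $\mathcal L_t=G_t^{-1}\ker A$, and note that $\mathcal L_t^\perp=G_t\operatorname{range}A^T$. In a basis adapted to $B,U,N$, the reduced echelon form of $A$ has blocks $E_{ij}$, $0\le i\le j\le2$, where each $E_{ii}$ has full row rank. The space $\mathcal L_t$ is the kernel of the matrix with blocks $t^{j-i}E_{ij}$. Therefore

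$$P_t=P_0+O(t),\qquad\text{where }P_0\text{ preserves }B,\ U\text{ and }N.\tag{6}$$

Moreover, $U=\ker E_{11}+\operatorname{range}E_{11}^T$. Since $E_{00}$ has full row rank, this gives

$$U=\big(\ker A\cap(B+U)\big)_U+\big(\operatorname{range}A^T\cap(U+N)\big)_U.\tag{7}$$

The next lemma adapts to Jordan algebras estimates of a kind that is known in SDP [1], [7], [8], [9].

**Lemma 3.** *Under Assumption A, as $(x,z)$ ranges over $\mathcal N(\gamma)$, the points $\tilde x,\tilde z,\tilde z^{-1},\tilde w$ stay in a compact subset of $\operatorname{int}K$ and their $U$ parts are $O(\theta)$. Moreover,*

$$t\kappa=\Theta(\theta),\qquad t+\|\tilde w_U\|=\Theta(\theta).$$

*Proof.* For any feasible pair $(x^\circ,z^\circ)$,

$$\langle x,z^\circ\rangle+\langle x^\circ,z\rangle=r\mu+\langle x^\circ,z^\circ\rangle.$$

Taking a strictly feasible pair shows that $x$ and $z$ are bounded. Taking $(x^*,z^*)$ shows that $\operatorname{tr}x_N$ and $\operatorname{tr}z_B$ are $O(\mu)$. Hence $\tilde x$ and $\tilde z$ have bounded traces and are bounded. By (J2), $\tilde z\succeq\gamma\tilde x^{-1}$ and $\tilde x\succeq\gamma\tilde z^{-1}$, which proves compactness.

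The points $\tilde z^{-1}$ and $\tilde w$ are smooth functions of $(\tilde x,\tilde z)$, and they lie in $B+N$ when $\tilde x_U=\tilde z_U=0$. So their $U$ parts are $O(\theta)$.

Since $\tilde x-x^*\in\mathcal L_t$ and $\tilde z-z^*\in\mathcal L_t^\perp$, (6) gives $(I-P_0)\tilde x_U=O(t)$ and $P_0\tilde z_U=O(t)$. Thus $\langle\tilde x_U,\tilde z_U\rangle=O(t\theta)$. Let $S$ be any well-conditioned operator on $U$. Expanding $\|S^{-1/2}(\tilde x_U\pm S\tilde z_U)\|^2$ gives $\theta^2=O(\|\tilde x_U\pm S\tilde z_U\|^2+t\theta)$, and so

$$t+\|\tilde x_U\pm S\tilde z_U\|=\Theta(\theta).\tag{8}$$

By (J3),

$$x\circ z=t(\tilde z_N\circ\tilde x_U+\tilde x_B\circ\tilde z_U)+O(t^2).$$

Apply (8) with $S=\operatorname{Arr}(\tilde z_N)^{-1}\operatorname{Arr}(\tilde x_B)$. Together with $\kappa\ge1$, this gives $t\kappa=\Theta(\theta)$.

Finally, the $U$ part of $Q_{\tilde w}\tilde z=\tilde x$ reads $\tilde x_U-S\tilde z_U=O(\|\tilde w_U\|)$, where $S$ is now the restriction of $Q_{\tilde w_B+\tilde w_N}$ to $U$. Apply (8) again. $\square$

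We can now prove the main theorem.

**Theorem 2.** *Let Assumption A hold, and let $(x,z)$ range over $\mathcal N(\gamma)$. Let $F$ be the primal, dual, NT or HKM scaling matrix, or a partial scaling matrix of $x$, $z^{-1}$ or $w$. For every fixed matrix $A'$, in particular for $A'=A$, the factor $L$ of $A'FA'^T$ satisfies*

$$\max_{i,k}|l_{ik}|=O(\kappa^2).$$

*If $F=Q_w$ and $A'$ has the rows $\bar f,f$, then $1+|l_{21}|=\Theta(\kappa^2)$. Hence on any subset of $\mathcal N(\gamma)$, the NT factors are bounded for every $A'$ if and only if $x\circ z=O(\mu)$.*

*Proof.* By Lemma 3, Lemma 2 applies to the points $x$, $\mu z^{-1}$ and $tw$ with $\tau=O(\theta)$. Thus $L=O(\theta^2/t^2)=O(\kappa^2)$.

If $\bar f=0$, then $U=0$, $\kappa=\Theta(1)$ and $l_{21}=0$. Otherwise (3) gives $l_{21}=\Theta(\|\tilde w_U\|^2/t^2)$, and Lemma 3 gives $1+l_{21}=\Theta(\kappa^2)$. $\square$

In particular, under Assumption A the factors are bounded along the central path of an SDP as $\mu\to0$. The theorem needs no nondegeneracy, and the iterates need not converge.

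### 4.4. The Product-Form Factorization

The passage to the product form is the one used in [5].

**Theorem 3.** *Let $A$ have full row rank. All the factors $\tilde L_j$ in a product-form factorization of $AQ_uA^T$ are uniformly bounded in each of the following cases:*

1. *$K$ is a product of second-order cones and half-lines, and $u$ ranges over a nontangential set.*
2. *Assumption A holds, $u\in\{x,z^{-1},w\}$, and $(x,z)$ ranges over a subset of $\mathcal N(\gamma)$ on which $\kappa$ is bounded.*

*Proof.* Each product $L_j=\tilde L_0\cdots\tilde L_j$ is the unique unit lower triangular factor of a positive definite matrix $A\mathcal FA^T$. It is bounded by Theorem 1 or 2. Its inverse is bounded because $\det L_j=1$. Hence $\tilde L_j=L_{j-1}^{-1}L_j$ is bounded. $\square$

### 4.5. Path-Following Iterates

We next determine how the step (2) changes $\kappa$ under Assumption A. It is convenient to measure the iterate from a feasible ray that is linear in $\mu$.

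The optimal sets are compact and lie in $B$ and $N$. Choose $x^*$ and $z^*$ to maximize the determinants of these subalgebras over the optimal sets. Then apply the change of variables (J2) with $s=(x^*)^{1/2}+(z^*)^{-1/2}$, the inverse being taken in $N$. This preserves $B$, $U$, $N$, $\mu$, $\delta$ and the iteration. It changes $\theta$, and hence $\kappa$, by at most a constant factor. So we may assume that $x^*=f$ and $z^*=\bar f$.

The optimality conditions for the two determinants are $f\perp\ker A\cap B$ and $\bar f\perp\operatorname{range}A^T\cap N$. They provide $z'\in\operatorname{range}A^T$ and $x'\in\ker A$ with $z'_B=f$ and $x'_N=\bar f$. By (7) we can also arrange that $x'_U=-z'_U=:a$. Define

$$\xi=G_t^{-1}(x-f-\mu x')\in\mathcal L_t,\qquad \zeta=G_t(z-\bar f-\mu z')/\mu\in\mathcal L_t^\perp,$$

$$\epsilon^2=\|\xi\|^2+\|\zeta\|^2,\qquad \eta^2=\|\xi_U\|^2+\|\zeta_U\|^2,\qquad \omega=\eta/t .$$

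Then

$$X:=\tilde x-e=\xi+ta+O(t^2),\qquad Z:=\tilde z-e=\zeta-ta+O(t^2).\tag{9}$$

By Lemma 3, $\kappa=\Theta(1+\omega)$ on $\mathcal N(\gamma)$. Finally, put

$$\chi=\frac{1-\alpha(1+\sigma)/2}{\rho}=1-\frac{\alpha(3\sigma-1)}{2\rho},\qquad \Lambda=\max\Big\{1-\alpha\sigma,\ \frac{1-\alpha}{\rho},\ \chi\sqrt\rho\Big\}.$$

**Lemma 4.** *Suppose that $\epsilon\le1/35$ and that $t$ is sufficiently small. After an NT or HKM step, the new values of $\epsilon$ and $\omega$ satisfy*

$$\epsilon_+\le\Lambda\epsilon+\frac\alpha\rho\big(3.3\,\epsilon^2+O(t)\big),\qquad \omega_+=\chi\omega+\frac\alpha\rho\,O\big((\epsilon+t)(1+\omega)\big),$$

*uniformly in $\alpha$ and $\sigma$.*

*Proof.* Let $H=Q_{\tilde w}$ for the NT step and $H=Q_{\tilde x,\tilde z^{-1}}$ for the HKM step. Define $Y$ and $W$ by

$$\tilde z^{-1}=e-Z+Y,\qquad H=I+\operatorname{Arr}(X-Z)+W .$$

Since $\xi\perp\zeta$, the norms of $X$, $Z$ and $X-Z$ are at most some $d=\epsilon+O(t)\le1/30$. We first show that

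$$\|Y\|\le1.04d^2,\qquad \|W\|,\ \|Wf\|\le2.1d^2,\qquad \|H-I\|\le1.07d\le0.036.\tag{10}$$

The geometric series gives $\|Y\|\le1.04d^2$ and $\|Y-Z\|\le1.04d$. The last bound in (10) follows from the one on $W$. For HKM, $W=\operatorname{Arr}(Y)+Q_{X,Y-Z}$, and (1) completes the proof of (10).

For NT, write $\tilde w=e+s$. Since $Q_{\tilde w}$ preserves the order of $K$, the eigenvalues of $\tilde w^2$ lie between $(1-d)/(1+d)$ and $(1+d)/(1-d)$. Hence $\|H-I\|\le2.07d$ and $\lambda_{\min}(\tilde w)\ge1-d$. The equation $H\tilde z=\tilde x$ reads

$$2s+s^2=X-Z-(H-I)Z .$$

It gives $\|s\|\le(d+2.07d^2)/(2-d)\le0.55d$. Then $\|H-I\|\le2\|s\|+\|s\|^2\le1.12d$, and so $\|2s-X+Z\|\le1.43d^2$. Now (10) follows from $W=\operatorname{Arr}(2s-X+Z)+Q_s$ and (1).

Next, write

$$\Delta x=-(1-\sigma)\mu x'+G_tp,\qquad \Delta z=-(1-\sigma)\mu z'+\mu G_t^{-1}q,$$

so that $p\in\mathcal L_t$ and $q\in\mathcal L_t^\perp$. Equation (2) becomes

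$$p+Hq=\sigma\tilde z^{-1}-\tilde x+(1-\sigma)\big[\bar f+ta+H(f-ta)\big]+O(t^2).$$

Let $S_1=I-(1-\sigma)\operatorname{Arr}(f)$ and $S_2=\sigma I+(1-\sigma)\operatorname{Arr}(f)$. On $B,U,N$ these act as $(\sigma,\frac{1+\sigma}2,1)$ and $(1,\frac{1+\sigma}2,\sigma)$. The right-hand side above equals

$$-S_1X-S_2Z+\sigma Y+(1-\sigma)\big[Wf-t(H-I)a\big]+O(t^2).$$

Since $S_1=S_2$ on $U$, the terms $\pm ta$ of (9) cancel in $S_1X+S_2Z$. Thus $p'=p+S_1\xi$ and $q'=q+S_2\zeta$ satisfy

$$p'+Hq'=R:=\sigma Y+(1-\sigma)Wf+(H-I)\big(S_2\zeta-(1-\sigma)ta\big)+O(t^2).$$

By (10), $\|R\|\le3.17\epsilon^2+O(t)$. Let $h=p'+q'$. Since $S_1$ and $S_2$ commute with $P_0$, (6) gives

$$p'=P_th+O(t\epsilon),\qquad q'=(I-P_t)h+O(t\epsilon).\tag{11}$$

From $h=R-(H-I)q'$ we get $\|h\|\le\|R\|+0.036\|h\|+O(t)$. Therefore

$$(\|p'\|^2+\|q'\|^2)^{1/2}\le3.3\epsilon^2+O(t).\tag{12}$$

We now estimate the $U$ parts. Let $\pi=(\epsilon+t)(\eta+t)$. The quantities $Y$ and $W$ are smooth functions of $(X,Z)$ whose first derivatives vanish at the origin. When $X_U=Z_U=0$, we have $Y_U=(Wf)_U=0$ and $H$ preserves $U$. By the mean value theorem, $Y_U$ and $(Wf)_U$ are $O(\pi)$, and the blocks of $H$ joining $U$ to $B+N$ are $O(\eta+t)$. Hence $R_U=O(\pi)$.

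By (6), (11) and (12), $q'=O(\epsilon+t)$ and $q'_U=(I-P_0)h_U+O(\pi)$. Taking the $U$ part of $h=R-(H-I)q'$ gives $\|h_U\|\le O(\pi)+0.036\|h_U\|$. Consequently

$$p'_U=O(\pi),\qquad q'_U=O(\pi).\tag{13}$$

Finally, $t_+=\sqrt\rho\,t$, and in the decomposition $B,U,N$,

$$\xi_+=\operatorname{diag}(1,\rho^{-1/2},\rho^{-1})\big((I-\alpha S_1)\xi+\alpha p'\big),$$

$$\zeta_+=\operatorname{diag}(\rho^{-1},\rho^{-1/2},1)\big((I-\alpha S_2)\zeta+\alpha q'\big).$$

The linear parts have the three eigenvalues that define $\Lambda$, and both act on $U$ as $\chi\sqrt\rho$. The lemma follows from (12) and (13). $\square$

**Theorem 4.** *Let Assumption A hold. Consider strictly feasible iterates generated by NT or HKM steps with $\sigma_k\in[1/3,1]$ and $\alpha_k\in(0,1]$. If $\mu_k\to0$ and $\limsup\delta_k\le1/40$, then $\kappa_k$ is bounded. Hence the factors in Theorems 2 and 3 are bounded along the iterates.*

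*Proof.* For large $k$ the iterates lie in $\mathcal N(1/2)$. By Lemma 3 and (9), every accumulation point of the scaled iterates is an interior pair $(\tilde x,\tilde z)=(e+\xi,e+\zeta)$ with $\xi\perp\zeta$. Moreover, $\tilde z=\tilde x^{-1}+Q_{\tilde x^{-1/2}}h$ with $\|h\|\le\beta:=1/40$.

Let $\lambda_i$ be the eigenvalues of $\tilde x$, let $\lambda_0$ be the smallest, and put $\nu^2=\sum(\lambda_i-1)^2/\lambda_i$. Orthogonality gives

$$\nu^2=\langle e-\tilde x^{-1},h\rangle\le\beta\nu/\sqrt{\lambda_0}.$$

Since $\nu\ge|\lambda_0-1|/\sqrt{\lambda_0}$, it follows that $\lambda_0\ge1-\beta$ and $\nu^2\le\beta^2/(1-\beta)$. Therefore

$$\|\xi+\zeta\|\le\|\tilde x+\tilde x^{-1}-2e\|+\beta/\lambda_0\le\frac{\beta^2+\beta}{1-\beta}<\frac1{35}.$$

So Lemma 4 applies for all large $k$.

For $\sigma\ge1/3$ we have $\rho\ge1-2\alpha/3\ge1/3$ and $\chi\le1$. The quantity $\chi\sqrt\rho$ decreases in $\sigma$, so it is at most $\sqrt{1-2\alpha/3}$. Hence $\Lambda\le1-\alpha/3$. Since $1/3-9.9/35>1/20$, Lemma 4 gives

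$$\epsilon_{k+1}\le(1-\alpha_k/20)\epsilon_k+O(\alpha_kt_k).$$

Let $\psi_k=t_k^{1/40}$. From $-\ln\rho\le(1-\rho)/\rho\le2\alpha$ we get $\psi_{k+1}\ge(1-\alpha_k/40)\psi_k$. Induction then gives $\epsilon_k=O(\psi_k)$. Thus, for some constant $C$ and all large $k$,

$$\omega_{k+1}\le\chi_k\omega_k+C\alpha_k\psi_k(1+\omega_k).$$

Let $\Omega_k=\max\{1,\omega_k\}$. If $\sigma_k\ge1/2$, then $\chi_k\le1-\alpha_k/4$, and so $\Omega_{k+1}\le\Omega_k$ once $C\psi_k\le1/8$.

If $\sigma_k<1/2$, then $\Omega_{k+1}\le(1+2C\alpha_k\psi_k)\Omega_k$. In this case $\rho_k\le1-\alpha_k/2$, so $\alpha_k\psi_k\le160(\psi_k-\psi_{k+1})$. The sequence $\psi_k$ is nonincreasing, so the product of these growth factors converges. Hence $\omega_k$ and $\kappa_k$ are bounded. $\square$

An explicit damping rule enforces the hypothesis on $\delta_k$. For the NT step, let $d_x=Q_{w^{-1/2}}\Delta x$ and $d_z=Q_{w^{1/2}}\Delta z$.

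**Corollary 1.** *Let Assumption A hold. Run the NT method from any strictly feasible pair, with $\sigma_k\in[1/3,1]$ and steps $\alpha_k\in(0,1]$ satisfying $\alpha_k\|d_x\circ d_z\|\le\sigma_k\mu_k/40$. Then the iterates are strictly feasible, and if $\mu_k\to0$ the conclusion of Theorem 4 holds.*

*Proof.* With $v=Q_{w^{1/2}}z$, (2) gives $d_x+d_z=\sigma\mu v^{-1}-v$. Hence

$$(v+\alpha d_x)\circ(v+\alpha d_z)=(1-\alpha)v^2+\alpha\sigma\mu e+\alpha^2d_x\circ d_z .$$

The right-hand side lies in $\operatorname{int}K$ throughout the step. So neither factor reaches the boundary, since a boundary point annihilates a nonzero idempotent, and the product would be orthogonal to it.

For interior $x,z$ and real $\nu$, one has $\|Q_{x^{1/2}}z-\nu e\|\le\|x\circ z-\nu e\|$ [10]. Applied to the new scaled pair, this gives $\rho\delta_+\le(1-\alpha)\delta+\alpha\sigma/40$, that is,

$$\delta_+-\tfrac1{40}\le\tfrac{1-\alpha}{\rho}\big(\delta-\tfrac1{40}\big).$$

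Here $(1-\alpha)/\rho\le1-\alpha/3$, and $\sum\alpha_k=\infty$ because $\mu_k\to0$. So $\limsup\delta_k\le1/40$. $\square$

When $\delta<1$ we have

$$\|d_x\circ d_z\|\le\tfrac12\|d_x+d_z\|^2\le\mu\,\frac{\delta^2+(1-\sigma)^2r}{2(1-\delta)}.$$

So for $\delta\le1/40$ the rule allows full steps with $\sigma=1-1/(6\sqrt r)$. The classical short-step NT method with these constants therefore has bounded factors on every problem that satisfies Assumption A.

## 5. Examples of unbounded growth of $L$

The threshold $1/3$ cannot be lowered, however narrow the neighborhood.

**Theorem 5.** *Let Assumption A hold with $U\ne0$. Fix $0<\sigma<1/3$, $0<\alpha\le\min\{1,4\sigma\}$ and $\beta>0$. There is a starting pair from which the NT or HKM method with these constant parameters stays strictly feasible and satisfies*

$$\delta_k\le\beta,\qquad \delta_k\to0,\qquad \kappa_k=\Theta(\chi^k),\quad\text{where }\chi>1.$$

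*Proof.* We have $\chi>1$ because $\sigma<1/3$. The inequality $\chi\sqrt\rho<1$ is equivalent to $\alpha(1+\sigma)^2<8\sigma$, which holds. Hence $\Lambda<1$.

By (7), choose $h^x\in\ker A\cap(B+U)$ and $h^z\in\operatorname{range}A^T\cap(U+N)$ with $\|h^x_U+h^z_U\|=2$. Start from

$$x=f+t_0^2(x'+h^x),\qquad z=\bar f+t_0^2(z'+h^z).$$

This pair satisfies the linear constraints and has $\mu=t_0^2$, $\epsilon_0=O(t_0)$ and $\omega_0\ge1$.

Fix $\nu$ with $\max\{\Lambda,\sqrt\rho\}<\nu<1$. Lemma 4 gives $\epsilon_{k+1}\le\Lambda\epsilon_k+O(\epsilon_k^2+t_k)$. By induction, $\epsilon_k\le C_1t_0\nu^k$ if $C_1$ is chosen large and then $t_0$ small. By (9), the iterates are strictly feasible and $\delta_k=O(t_0\nu^k)$.

As long as $\omega_k\ge1$, Lemma 4 gives $\omega_{k+1}=(\chi+O(t_0\nu^k))\omega_k$. For small $t_0$ the inequality $\omega_k\ge1$ therefore persists. The errors are summable, so $\omega_k=\Theta(\chi^k)$. $\square$

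This growth can occur in a problem's own normal equations. Identify the three-dimensional second-order cone with the cone of positive semidefinite $2\times2$ matrices, and consider

$$\min\ X_{22}+s\quad\text{s.t.}\quad X_{22}-s=0,\quad X_{11}=1,\quad X\succeq0,\quad s\ge0.\tag{14}$$

Assumption A holds with $x^*=f=(\operatorname{diag}(1,0),0)$ and $z^*=\bar f=(\operatorname{diag}(0,1),1)$. The constraint rows are $\bar f$ and $f$, except for the sign of the column of $s$, which does not affect $AFA^T$. By Theorems 2 and 5, the NT method has $l_{21}=\Theta(\chi^{2k})$. For example, full steps with $\sigma=1/4$ give $\mu_k=4^{-k}\mu_0$ and $\delta_k\to0$, while $l_{21}=\Theta((9/4)^k)$.

Strict complementarity cannot be dropped from Theorem 2, even on the central path itself. Append to (14) a third constraint $X_{12}-s'=0$ with $s'\ge0$. Both problems remain strictly feasible, and the central path minimizes

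$$2X_{22}/\mu-\ln(X_{22}-X_{12}^2)-\ln X_{22}-\ln X_{12}.$$

The minimizer has $X_{22}=5\mu/4$ and $X_{12}^2=5\mu/12$. On the path $\kappa=\sqrt r$, and all four scaling matrices are multiples of $Q_x$. Nevertheless,

$$l_{21}=\frac{X_{12}^2}{X_{22}^2+s^2}=\frac{2}{15\mu}.$$

This agrees with Theorem 1: the path is at distance $\Theta(\sqrt\mu)$ from its limit but only $\Theta(\mu)$ from the boundary, so it violates (4).
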